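# Finding All Pareto-Optimal Policies by Ranking, in Balanced MDPs with Gaussian Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner with several criteria can list the $k$ best policies of a Markov decision process for weighted sums of the criteria, and let the user choose from the lists. We ask how large $k$ must be for the lists to contain every Pareto-optimal stationary deterministic policy. We bound the numbers of criteria and of actions per state by constants, and make two assumptions. The process is *balanced*: all $n$ states are visited comparably often, and no single decision has a disproportionate effect. The cost vectors are independent Gaussians with arbitrary bounded means and a constant noise level. We prove that $k=(n/\delta)^{O(1)}$ then suffices with probability $1-\delta$. This gives an algorithm that computes the exact Pareto set and runs in polynomial time with high probability. Unless NP = RP, no algorithm does so without the balance assumption, or in time polynomial in the inverse of the noise level.

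## 1 Introduction

Markov decision processes (MDPs) [1] can be solved efficiently when plans are judged by one criterion. Most plans are judged by several, such as time, energy and risk. If the plan must prescribe one fixed action in each state, even minimizing one cost subject to a bound on another is NP-hard [2,3].

Dai and Goldsmith [4] proposed a way around this difficulty: generate many good policies for a single criterion, and select among them afterwards. They showed that each suboptimal policy is one change of action away from a policy ranked before it, so the $k$ best policies can be listed efficiently. Their work leaves open whether a list of reasonable length contains the policy that the user wants.

In this paper, we answer that question for a semi-random model with a fixed number of criteria and a bounded number of actions per state. The transitions are arbitrary, subject to a balance condition, and may contain probabilistic cycles. The mean costs are arbitrary but bounded, and the actual costs carry independent Gaussian noise of constant size. The model includes discounted grid domains with a uniformly random start. It excludes domains in which some states are far more important than others.

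Existing exact methods for stationary deterministic policies use mixed-integer programming and have no polynomial bound [5,6]. Recent algorithms for exact Pareto fronts [7,8] treat the convex front of randomized policies. Their output omits the deterministic trade-offs that no weighted sum selects. McMahan [9] gives approximation schemes for deterministic policies, but these policies use memory. Ranking has long been used for side constraints and multiple criteria [10,11,12], although the lists can be exponentially long.

The closest analyses concern random 0/1 programs with a fixed number of constraints [13–18]. They bound an integrality gap by $O(\log^2 n/n)$ and then count the solutions within that gap. We borrow this plan. However, an MDP has $n$ flow constraints that are not random, and changing one action alters the effect of changing any other. We also need the whole Pareto set rather than one optimum. Smoothed analysis [19,20] obtains bounds polynomial in the inverse noise level for 0/1 problems that have pseudo-polynomial algorithms. We show that such bounds are impossible here unless NP = RP.

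Our algorithm rests on the following property of the model: *with high probability, every Pareto-optimal policy is among the polynomially many best policies for some weighted sum.* To our knowledge, this gives the first polynomial-time guarantee for computing the exact Pareto set of stationary deterministic policies under random costs.

## 2 Background

### 2.1 Markov Decision Processes

We consider stochastic shortest path problems with a set $\mathcal S$ of $n\ge2$ non-goal states, an initial distribution $\alpha$, and transition probabilities $T_a(s'|s)$. Each state has between 2 and $b$ actions. We write $E$ for the set of state-action *pairs*.

A *policy* chooses one action in each state, and we identify it with its set of $n$ pairs. We assume that every policy reaches a goal with probability one from every state. A discounted MDP is the special case in which each step leads to a goal with probability $1-\gamma$.

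Let $x^\pi(e)$ be the expected number of times that $\pi$ uses the pair $e$. The vector $x^\pi$ is the unique solution supported on $\pi$ of the *flow equations*

$$\sum_a x(s',a)-\sum_{(s,a)\in E}T_a(s'|s)\,x(s,a)=\alpha(s')\qquad(s'\in\mathcal S).$$

Each pair has a cost vector $c(e)\in\mathbb R^d$, where $d\ge2$. The *value* of $\pi$ is $V(\pi)=\sum_e x^\pi(e)c(e)$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Switches and Reduced Costs

Two policies are *neighbors* if they differ at exactly one state. Fix a policy $\pi$. If $J$ is a set of pairs outside $\pi$, at distinct states, then $\pi[J]$ is the policy obtained by switching to these pairs.

For $e\notin\pi$, let $g_e$ be the unique solution of the homogeneous flow equations that is supported on $\pi\cup\{e\}$ and has $g_e(e)=1$. The *reduced cost* of $e$ is

$$D_e=c(e)+\sum_{f\in\pi}g_e(f)c(f).$$

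The following identities are standard.

**Lemma 1.** *For every policy $\sigma$,*

$$x^\sigma-x^\pi=\sum_{e\in\sigma\setminus\pi}x^\sigma(e)\,g_e,\qquad V(\sigma)-V(\pi)=\sum_{e\in\sigma\setminus\pi}x^\sigma(e)\,D_e .$$

*Proof.* The two sides of the first identity solve the homogeneous equations and agree outside $\pi$, so they are equal. The second identity follows by linearity. ∎

The coefficients $x^\sigma(e)$ depend on all of $\sigma$. Thus the effects of several switches need not add.

## 3 Pareto Set Problem

A policy $\pi$ is *Pareto-optimal* if no policy $\sigma$ has $V(\sigma)\le V(\pi)$ and $V(\sigma)\ne V(\pi)$. The *Pareto set problem* is to find all such policies. The Pareto set contains a minimizer of every nondecreasing function of the value. It also contains an optimal solution of every feasible problem of minimizing one criterion subject to upper bounds on the others.

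We first define the model, and then state the main theorem.

**Definition 1.** *An MDP is $\kappa$-balanced if there is a number $u>0$ such that*

1. *$x^\pi(e)\ge u$ for every policy $\pi$ and every $e\in\pi$, and*
2. *$\|x^\pi-x^\sigma\|_1\le\kappa u$ whenever $\pi$ and $\sigma$ are neighbors.*

The next lemma gives two families of examples. The first includes grids of fixed dimension with local moves. The second allows arbitrarily long horizons.

**Lemma 2.** *Consider a discounted MDP whose transition probabilities before discounting are $P_a(s'|s)$, and let $\beta\ge1$.*

*(a) Suppose that $\alpha$ is uniform and that, for all $s$ and $t$, at most $\beta(t+1)^\beta$ states can reach $s$ within $t$ steps. Then the MDP is $\kappa$-balanced, with $\kappa$ depending only on $\beta$ and $\gamma$.*

*(b) Suppose that all $\alpha(s)$ and all $P_a(s'|s)$ lie in $[1/(\beta n),\beta/n]$. Then the MDP is $4\beta^3$-balanced for every $\gamma<1$.*

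*Proof.* The row vector of expected state visits satisfies $y^\pi=\alpha+\gamma y^\pi P_\pi$. Let $\pi$ and $\sigma$ differ only at $s$, and put $z=y^\sigma-y^\pi$. Then $z=\gamma zP_\pi+\gamma y^\sigma(P_\sigma-P_\pi)$, so

$$\|z\|_1\le\gamma\|zP_\pi\|_1+2y^\sigma(s),\qquad \|x^\sigma-x^\pi\|_1\le\|z\|_1+2y^\sigma(s).$$

In case (a), all visit counts lie in $[1/n,\beta'/n]$, where $\beta'=\sum_{t\ge0}\gamma^t\beta(t+1)^\beta$. Hence $\|z\|_1\le2\beta'/((1-\gamma)n)$, and we take $u=1/n$.

In case (b), put $u=1/((1-\gamma)\beta n)$. All visit counts lie in $[u,\beta^2u]$. The entries of $z$ sum to zero, so $\|zP_\pi\|_1\le(1-1/\beta)\|z\|_1$. Hence $\|z\|_1\le2\beta^3u$. ∎

In Section 4 and the Appendix we divide all visit counts and values by $u$, which changes no comparison between policies. Since a policy has a neighbor at every state, we then have

$$1\le x^\pi(e)\le\kappa\qquad(e\in\pi).\tag{1}$$

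**Definition 2.** *Let $0<\rho\le1$. The costs have noise level $\rho$ if the vectors $c(e)$ are independent and Gaussian, each with a mean of norm at most 1 and a covariance matrix whose eigenvalues lie in $[\rho^2,1]$.*

The means and covariances may differ from pair to pair. In particular, the criteria may be negatively correlated.

Let $W_k=\{0,1,\dots,k\}^d\setminus\{0\}$. Each *weighting* $v\in W_k$ ranks the policies by increasing $v\cdot V(\pi)$. In a balanced MDP, distinct policies have distinct vectors $x^\pi$, so with probability one none of these rankings has a tie.

Let $\mathcal L_k$ be the union, over $v\in W_k$, of the $k$ best policies for $v$. Let $t_{v,k}$ be the weighted value of the $k$-th best policy for $v$. The value of every unlisted policy lies in

$$Q_k=\{z\in\mathbb R^d:\ v\cdot z\ge t_{v,k}\text{ for all }v\in W_k\}.$$

**Definition 3.** *The integer $k$ is sufficient if there are fewer than $k$ policies, or if for every $z\in Q_k$ some $\sigma\in\mathcal L_k$ has $V(\sigma)<z$ in every coordinate.*

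If $k$ is sufficient, then $\mathcal L_k$ contains the Pareto set.

**Theorem 1.** *For all $d,b,\kappa,\rho$ there is a constant $C$ with the following property. Consider a $\kappa$-balanced MDP with $n$ states, at most $b$ actions per state, and $d$ criteria whose costs have noise level $\rho$. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$:*

*(i) Every $k\ge(n/\delta)^C$ is sufficient. In particular, every Pareto-optimal policy is among the $k$ best policies for some weighting in $W_k$.*

*(ii) Every Pareto-optimal policy differs at no more than $C\ln(n/\delta)$ states from the best policy for some weighting.*

We prove Theorem 1 in the Appendix.

Ranking by the primary criterion alone would not be enough. Suppose that $\alpha$ is uniform, each state has two actions leading directly to the goal, and all costs are standard Gaussians. The policy that minimizes the second criterion is Pareto-optimal, but its rank under the first is uniform on $\{1,\dots,2^n\}$.

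## 4 Algorithm

Algorithm 1, which we call *Pareto by ranking* (PBR), lengthens the lists until it can certify that they are complete. It does not need to know $\kappa$, $\rho$ or $\delta$.

**Algorithm 1.** Pareto by ranking (PBR)

```
1: Input: an MDP with d criteria
2: k ← 1
3: repeat
4:     k ← 2k
5:     for each weighting v in W_k do
6:         list the k best policies for v
7:     L_k ← the union of the lists
8: until k is sufficient
9: return the policies of L_k that no other policy of L_k dominates
```

**Theorem 2.** *Under the assumptions of Theorem 1, PBR returns exactly the Pareto set with probability one. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$ it uses $(n/\delta)^{O(1)}$ arithmetic operations and comparisons. The exponent depends only on $d,b,\kappa,\rho$.*

*Proof.* Correctness follows from Definition 3. By Theorem 1, it remains to implement one round in time polynomial in $n$ and $k$.

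*Finding the best policy for $v$.* We start anywhere and repeatedly move to the best neighbor, as long as it is an improvement. The analysis follows Ye [21] and Kitahara and Mizuno [22]. Let $\pi$ be optimal, and let the current policy $\sigma$ have gap $\Gamma=v\cdot(V(\sigma)-V(\pi))>0$.

By (1) and Lemma 1 with base policy $\sigma$, some weighted reduced cost is at most $-\Gamma/(\kappa n)$. Each move therefore multiplies the gap by at most $1-1/(\kappa n)$.

By Lemma 1 with base policy $\pi$, some $e\in\sigma\setminus\pi$ has $v\cdot D_e\ge\Gamma/(\kappa n)$. All weighted reduced costs at $\pi$ are nonnegative, so every policy containing $e$ has at least this gap. Thus $e$ is never used again after $O(n\log n)$ further moves, and there are $O(n^2\log n)$ moves in all.

*Finding the next policies.* Every suboptimal policy has a better neighbor. As in [4], the next policy in the ranking is therefore the best unlisted neighbor of a listed policy. This takes $O(kbn)$ policy evaluations for each weighting.

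*Testing sufficiency.* Suppose that there are at least $k$ policies. Let $Y_i=\{V_i(\sigma):\sigma\in\mathcal L_k\}\cup\{\infty\}$. If $z$ violates Definition 3, raise each $z_i$ to the least element of $Y_i$ that is at least $z_i$. The new point still satisfies the inequalities of $Q_k$, with the convention $0\cdot\infty=0$, and still no listed value is strictly below it. Conversely, such a point gives a violation once its infinite coordinates are replaced by large numbers. So it is enough to test the at most $(|\mathcal L_k|+1)^d$ points of $Y_1\times\dots\times Y_d$. ∎

Exact real arithmetic is only a convenience. If $T$ and $\alpha$ are rational, each comparison asks for the sign of a linear form in the costs, with rational coefficients of polynomial length. There are at most exponentially many such forms, and each nonzero one has at most exponentially large density. By a union bound, polynomially many digits of the costs determine all the signs with high probability.

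## 5 Limits

We now consider two questions about the assumptions. (1) Can the running time be polynomial in $1/\rho$? (2) Can the balance condition be dropped?

In this section an algorithm is a randomized Turing machine that reads digits of the costs on demand. It *succeeds* if it outputs the Pareto set within its time bound with probability at least $9/10$.

We reduce from the following problem. Given a bipartite graph with $n/2$ vertices on each side and an integer $j\ge1$, find $j$ left vertices and $j$ right vertices with no edges between them. After complementing the edges, this is the NP-complete balanced biclique problem [23]. We may assume that $n$ is large.

Make each vertex a state, and let $\alpha$ be uniform. Each state has the actions *take* and *skip*. Taking a left vertex leads to each of its neighbors with probability $1/n^2$. All remaining probability goes to the goal. This MDP is 4-balanced, with $u=1/n$.

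Give each pair a *load* $\ell(e)$, equal to 1 for taking a left vertex, $1/n$ for taking a right vertex, and 0 for skipping. A policy that takes the sets $X$ and $Y$ on the two sides has expected total load

$$\Phi=\frac{n^3|X|+n^2|Y|+\mathrm{edges}(X,Y)}{n^4}.$$

This multiple of $n^{-4}$ determines $|X|$, $|Y|$ and $\mathrm{edges}(X,Y)$. So if $\pi$ encodes a solution, every policy with the same $\Phi$ does too.

In both reductions we sample the costs to polynomial precision, run the algorithm, and check whether an output policy encodes a solution. A constant probability of finding an existing solution implies NP = RP.

### 5.1 Less Noise

**Theorem 3.** *Unless NP = RP, no algorithm succeeds in time polynomial in the size of the MDP and $1/\rho$, even for $d=b=2$ and $\kappa=4$.*

*Proof.* Let $c(e)$ have mean $(\ell(e),-\ell(e))/2$ and covariance $\rho^2I$, where $\rho=n^{-6}$. With probability $1-o(1)$, every noise coordinate has absolute value at most $n^{-5}$. A run has at most two steps, so every value is then within $2n^{-5}$ of $(\Phi,-\Phi)/2$ in each coordinate.

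Let $\pi$ encode a solution. Some Pareto-optimal $\sigma$ has $V(\sigma)\le V(\pi)$, and so $|\Phi(\sigma)-\Phi(\pi)|\le8n^{-5}<n^{-4}$. Hence $\sigma$ encodes a solution. ∎

### 5.2 No Balance

**Theorem 4.** *Unless NP = RP, no polynomial-time algorithm succeeds on all MDPs with $d=b=2$, a uniform initial distribution, and standard Gaussian costs.*

*Proof.* Add a state $s^*$, and let $\alpha$ be uniform on all $n+1$ states. Each old pair $e$ now leads to $s^*$ with probability $\ell(e)/2$, taken from its probability of reaching the goal. At $s^*$, the action *leave* goes to the goal. The action *stay* goes to the goal with probability $n^{-6}$ and otherwise remains at $s^*$.

A policy uses *stay* $n^6\Psi$ times in expectation, where $\Psi=(1+n\Phi/2)/(n+1)$ if it chooses *stay*, and $\Psi=0$ otherwise. Distinct values of $\Psi$ differ by at least $n^{-4}/4$.

Let $c^*$ be the cost of *stay*. With probability at least $0.19-o(1)$, the coordinates of $c^*$ have opposite signs and absolute values at least $1/2$, and all cost coordinates have absolute value at most $n$. Every value is then within $3n$ of $n^6\Psi c^*$ in each coordinate.

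If $\pi$ encodes a solution and chooses *stay*, then $V(\sigma)\le V(\pi)$ implies $|\Psi(\sigma)-\Psi(\pi)|\le12n^{-5}$. Thus $\Psi(\sigma)=\Psi(\pi)$, and $\sigma$ encodes a solution. We find one with probability at least $0.09-o(1)$. ∎

## 6 Conclusions

We have obtained three results. First, in balanced MDPs with constant Gaussian noise and boundedly many criteria and actions per state, polynomially long rankings contain the entire Pareto set with high probability. Second, completeness of the lists can be certified. In this model, constrained and multi-criteria planning with stationary deterministic policies can therefore be solved exactly, in polynomial time with high probability. Third, neither the balance condition nor the constant noise level can simply be removed, unless NP = RP.

Our exponent is large, and we make no claim about practical running times. The hard instances of Theorem 4 have long horizons. It remains open whether a fixed discount factor and a uniform initial distribution can replace the balance condition.

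## Appendix

The proof of Theorem 1 has two parts. We show that every point of the convex Pareto front is very close to the value of some policy, so Pareto-optimal policies must be nearly optimal for some weighting. We also show that few policies are so nearly optimal.

We begin by bounding the interaction between switches. Fix a policy $\pi$. For $e\notin\pi$, let $\bar e$ be the pair of $\pi$ at the same state, and let $w_e=x^{\pi[\{e\}]}(e)\in[1,\kappa]$. Switching to $e$ alone changes the value by $w_eD_e$.

**Lemma 3.** *In a $\kappa$-balanced MDP:*

*(a) $\|g_e\|_1\le\kappa$ for every $e\notin\pi$.*

*(b) $\sum_{e\notin\pi}|g_e(f)|\le2b\kappa$ for every $f\in\pi$.*

*(c) If $\sigma=\pi[J]$, then*
$$\sum_{e\in J}|x^\sigma(e)-w_e|\le\kappa^2\sum_{e\in J}\ \sum_{e'\in J\setminus\{e\}}|g_{e'}(\bar e)|.$$

*Proof.* (a) By Lemma 1, $w_eg_e=x^{\pi[\{e\}]}-x^\pi$, and $w_e\ge1$.

(b) Partition the pairs outside $\pi$ into at most $2b$ classes, so that within a class the states are distinct and the numbers $g_e(f)$ have a common sign. For a class $J$ and $\sigma=\pi[J]$, Lemma 1 and (1) give

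$$\sum_{e\in J}|g_e(f)|\le\Big|\sum_{e\in J}x^\sigma(e)g_e(f)\Big|=|x^\sigma(f)-x^\pi(f)|\le\kappa .$$

(c) Let $e\in J$. Neither $\sigma$ nor $\pi[\{e\}]$ uses $\bar e$. Evaluating Lemma 1 at $\bar e$ for both policies gives

$$\sum_{e'\in J}x^\sigma(e')g_{e'}(\bar e)=-x^\pi(\bar e)=w_eg_e(\bar e).$$

Hence $|x^\sigma(e)-w_e|\,|g_e(\bar e)|\le\kappa\sum_{e'\in J\setminus\{e\}}|g_{e'}(\bar e)|$. Since $|g_e(\bar e)|=x^\pi(\bar e)/w_e\ge1/\kappa$, the claim follows. ∎

Next we need a fact about random subset sums. Its first phase is the volume-growth argument of [24,25], carried out in a fixed dimension. A related theorem appears in [18].

**Lemma 4.** *For all $m\ge1$ and $R\ge1$ there is a constant $C'\ge R$ with the following property. Let $L\ge1$ and $r\ge C'L$, and let $X_1,\dots,X_r$ be independent and uniform on $[-2,2]^m$. With probability at least $1-\exp(-RL)$, every $y$ with $\|y\|_\infty\le RL$ is within $\ell_\infty$-distance $\exp(-L)$ of a subset sum of the $X_i$.*

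*Proof.* We use half of the vectors to cover $B=[-1,1]^m$ finely, and the other half to move $y$ into $B$.

Put $\varepsilon=\exp(-L)/2$ and $\theta=2^{-m-1}$. Let $A_t$ be the set of points of $B$ within distance $\varepsilon$ of a subset sum of $X_1,\dots,X_t$. Let $a_t=\mathrm{vol}(A_t)/2^m$, so that $a_0=\varepsilon^m$. Then $a_{t+1}\ge a_t+Y$, where

$$Y=2^{-m}\,\mathrm{vol}\big((B\setminus A_t)\cap(A_t+X_{t+1})\big).$$

Condition on $X_1,\dots,X_t$, and suppose that $a_t<1$. For $z\in B$ we have $z-A_t\subseteq[-2,2]^m$, so $z\in A_t+X_{t+1}$ with probability $2\theta a_t$. Thus $\mathbb EY=2\theta a_t(1-a_t)$. Also, $Y\le\min(a_t,1-a_t)\le2a_t(1-a_t)$.

It follows that $Y\ge\theta a_t(1-a_t)$ with probability at least $\theta/2$. When this happens, the ratio $a_t/(1-a_t)$ grows by a factor of at least $1+\theta$. The ratio never decreases, so $O(L)$ such steps give $1-a_t<(\varepsilon/2)^m$. At that point $A_t$ meets every cube of side $\varepsilon$ in $B$, and every point of $B$ is within $2\varepsilon$ of a subset sum. For large $C'$, a Chernoff bound shows that the first half of the vectors achieves this except with probability $\exp(-RL)/2$.

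Say that a vector $X$ has *type* $s\in\{-1,1\}^m$ if each coordinate of $X$, multiplied by the corresponding sign in $s$, lies in $[1/2,1]$. Each type has probability $8^{-m}$. For large $C'$, the second half contains at least $2RL$ vectors of every type, except with probability $\exp(-RL)/2$.

While $y\notin B$, subtract from $y$ an unused vector whose type is the sign pattern of $y$, counting zero as positive. Coordinates in $[-1,1]$ remain there, and all others decrease by at least $1/2$ in absolute value. So $y$ enters $B$ within $2RL$ steps. ∎

**Conventions.** From now on, constants depend only on $d,b,\kappa,\rho$. Put

$$L=\ln(n/\delta),\qquad N=\lceil\exp(6L)\rceil,\qquad p=N^{-(d+1)},\qquad \xi=n^2/N .$$

Then $L\ge1$, $N\ge n^6$ and $p\ge\exp(-7(d+1)L)$.

We may assume that $L\le c_0n$ for a small constant $c_0\le1$, which is chosen after all the other constants in the lemmas. Otherwise $n=O(L)$ and there are only $\exp(O(L))$ policies, so Theorem 1 is immediate. In particular, $n\ge1/c_0$ is as large as we need.

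There is a constant $C_0$ with $\mathbb E\exp\|c(e)\|\le C_0$ for every $e$. By Markov's inequality, for a large constant $C_1\ge1$ the event

$$\max_e\|c(e)\|\le C_1L\quad\text{and}\quad\sum_e\|c(e)\|\le C_1n\tag{2}$$

fails with probability at most $bnC_0\exp(-C_1L)+C_0^{bn}\exp(-C_1n)\le\delta/2$.

**Conditioning.** Fix a unit vector $\lambda$ and a policy $\pi$, and write $\Delta_e=\lambda\cdot D_e$. By Lemma 1 and (1), $\pi$ is optimal for $\lambda$ exactly when $\Delta_e\ge0$ for all $e\notin\pi$. In Lemmas 5 and 6 we condition on this event and on the costs $c(f)$ for $f\in\pi$. We assume that these costs satisfy $\sum_{f\in\pi}\|c(f)\|\le C_1n$.

Given those costs, each condition $\Delta_e\ge0$ involves only $c(e)$. So the vectors $D_e$ remain independent. Each is a Gaussian with mean

$$\mu_e=\mathbb E c(e)+\sum_{f\in\pi}g_e(f)c(f),$$

conditioned on the half-space $\lambda\cdot D_e\ge0$. Here $\mathbb Ec(e)$ is the unconditional mean. By Lemma 3(b),

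$$\sum_{e\notin\pi}\|\mu_e\|\le C_2n,\qquad\text{where }C_2=b+2b\kappa C_1.\tag{3}$$

**Lemma 5.** *Let $A$ be a constant. Each of the following has conditional probability at least $1-p$.*

*(a) Fewer than $3(d+1)$ pairs $e\notin\pi$ have $\Delta_e\le\xi$.*

*(b) At most $\exp(O(L))$ sets $J\subseteq E\setminus\pi$ have $\sum_{e\in J}\Delta_e\le AL^2/n$.*

*Proof.* By the standard bound on the Mills ratio, a normal variable with mean $y$ and variance 1, conditioned to be nonnegative, has density at most $1+|y|$. After rescaling, the density of $\Delta_e$ is at most $\phi_e=(1+\|\mu_e\|)/\rho^2$. By (3), $\sum_e\phi_e\le C_3n$ for a constant $C_3$.

The probability that (a) fails is at most $(C_3n\xi)^{3(d+1)}$. This is at most $p$, because $C_3n\xi\le n^4/N\le N^{-1/3}$.

For (b), put $t=n/L$. The number of sets is at most $\exp(AL)\prod_{e\notin\pi}(1+\exp(-t\Delta_e))$. Since $\mathbb E\exp(-t\Delta_e)\le\phi_e/t$, its expectation is at most $\exp((A+C_3)L)$. Markov's inequality finishes the proof, as $1/p=\exp(O(L))$. ∎

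The next lemma is the main step. We find $O(L)$ cheap switches whose total interaction is $O(L^2/n)$, the same order as their total weighted reduced cost.

**Lemma 6.** *Let $R\ge7(d+1)$ be a constant. There is a constant $C_4$ such that the following has conditional probability at least $1-3p$. For every $y$ orthogonal to $\lambda$ with $\|y\|\le RL$, some policy $\sigma$ has*

$$\|V(\sigma)-V(\pi)-y\|\le C_4L^2/n .$$

*Proof.* Let $m=d-1$, and identify the orthogonal complement of $\lambda$ isometrically with $\mathbb R^m$. Let $X_e$ be the projection of $w_eD_e$ onto it. Put $r=\lceil C'L\rceil$, with $C'$ from Lemma 4. Then $\exp(-2r)\le\exp(-RL)\le p$.

*Step 1: cheap switches.* Choose one pair outside $\pi$ at each state. By (3), at least $n/2$ of these pairs have $\|\mu_e\|\le2C_2$. Call this set $E_0$.

For $e\in E_0$, the density of $D_e$ at a point $z$ with $\lambda\cdot z\ge0$ is at least $(2\pi)^{-d/2}\exp(-\|z-\mu_e\|^2/(2\rho^2))$, where $\pi$ here is the numerical constant. Since $1\le w_e\le\kappa$, the density of $(\Delta_e,X_e)$ is at least a constant $c_1>0$ on $[0,1]\times[-2,2]^m$.

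Put $q=32r/n$ and $h=q/(4^mc_1)=O(L/n)$. For small $c_0$ we have $q\le1$ and $h\le1$. We may therefore generate $(\Delta_e,X_e)$ as follows, independently for each $e\in E_0$. With probability $q$, declare $e$ *active* and draw the point uniformly from $[0,h]\times[-2,2]^m$. Otherwise draw it from the remaining part of its distribution.

The expected number of active pairs is at least $16r$. By a Chernoff bound there are at least $8r$ of them, except with probability $\exp(-2r)\le p$.

*Step 2: switches that interact little.* For distinct $e,e'\in E_0$, let $I(e,e')=|g_e(\bar e')|+|g_{e'}(\bar e)|$. By Lemma 3(a,b), $\sum_eI(e,e')\le3b\kappa$ for each $e'$.

Put the active pairs in a uniformly random order and scan the first $8r$. Start with $F=\emptyset$, and add the scanned pair $e$ to $F$ if

$$\sum_{e'\in F}I(e,e')\le24b\kappa r/n .$$

Stop when $|F|=r$. At any time, at most $n/8$ pairs of $E_0\setminus F$ fail this test.

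Given the number of active pairs and the scan so far, the next pair is uniform among the unscanned members of $E_0$. There are at least $n/2-8r\ge n/4$ of these. So each scanned pair is accepted with conditional probability at least $1/2$. By Hoeffding's inequality we reach $|F|=r$, except with probability $\exp(-2r)\le p$. In that case,

$$\sum_{e\in F}\ \sum_{e'\in F\setminus\{e\}}|g_{e'}(\bar e)|\le24b\kappa r^2/n.\tag{4}$$

*Step 3: reaching the target.* The choice of $F$ used only the active set, the random order and the vectors $g_e$. So the vectors $X_e$ for $e\in F$ are still independent and uniform on $[-2,2]^m$. By Lemma 4, except with probability $p$, every admissible $y$ has a set $J\subseteq F$ with

$$\Big\|\sum_{e\in J}X_e-y\Big\|\le\sqrt m\,\exp(-L)\le\sqrt m/n .$$

Let $\sigma=\pi[J]$. By Lemma 1,

$$V(\sigma)-V(\pi)=\sum_{e\in J}X_e+\lambda\sum_{e\in J}w_e\Delta_e+\sum_{e\in J}(x^\sigma(e)-w_e)D_e .$$

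The second term has norm at most $\kappa rh=O(L^2/n)$. Active pairs have $\|D_e\|\le1+2\sqrt m$, so the third term has norm $O(L^2/n)$ by Lemma 3(c) and (4). ∎

*Proof (Theorem 1).* Let $\Lambda=\{v/\|v\|:v\in W_N\}$. With probability one, each $\lambda\in\Lambda$ has a unique optimal policy $\pi_\lambda$. Put

$$R=7(d+1)\kappa^2C_1,\qquad G=(C_4+1)L^2/n,\qquad G'=(1+\sqrt d)\,G,$$

where $C_4$ comes from Lemma 6. Note that $\xi\le L^2/n\le G$.

Apply Lemmas 5 and 6 to each $\lambda\in\Lambda$, with $\pi=\pi_\lambda$ and $AL^2/n=G'$. Event (2) implies the assumption that these lemmas make on the costs of $\pi_\lambda$. So (2) and all their conclusions hold together, except with probability at most

$$\delta/2+5p(N+1)^d\le\delta/2+5\cdot2^d/N\le\delta .$$

We assume from now on that they hold. Call a policy $\sigma$ *good for* $\lambda$ if $\lambda\cdot(V(\sigma)-V(\pi_\lambda))\le G'$. By Lemma 1 and (1), a good policy has $\sum_{e\in\sigma\setminus\pi_\lambda}\Delta_e\le G'$. Every subset of $\sigma\setminus\pi_\lambda$ satisfies the same bound. Lemma 5(b) therefore gives a number $K=\exp(O(L))$ such that, for each $\lambda\in\Lambda$,

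$$\text{at most }K\text{ policies are good, and each has }|\sigma\setminus\pi_\lambda|\le\log_2K.\tag{5}$$

*Claim. For every $z\in\mathbb R^d$ there is a $\lambda\in\Lambda$ such that either $\lambda\cdot(z-V(\pi_\lambda))\le G'$, or some policy $\sigma$ that is good for $\lambda$ has $V(\sigma)<z$.*

Let $Z$ be the convex hull of the values of all policies, and let $\mathbf 1$ be the all-ones vector. Let $\tau\in\mathbb R$ be the largest number such that $z-\tau\mathbf 1\in Z+\mathbb R^d_{\ge0}$. Write

$$z-\tau\mathbf 1=z'+z'',\qquad z'\in Z,\quad z''\ge0 .$$

This is a boundary point of $Z+\mathbb R^d_{\ge0}$, so it minimizes the inner product with some unit vector $\lambda^*\ge0$ over that set. Consequently $\lambda^*\cdot z''=0$, and $z'$ is a convex combination of the values of policies that are optimal for $\lambda^*$.

Round the coordinates of $N\lambda^*$ down and normalize, obtaining $\lambda\in\Lambda$. Then $\|\lambda-\lambda^*\|\le2\sqrt d/N$. Moreover $\lambda$ vanishes wherever $\lambda^*$ does, so $\lambda\cdot z''=0$. Write $\pi=\pi_\lambda$.

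Let $\sigma^*$ be any policy that is optimal for $\lambda^*$. By (1) and (2),

$$0\le\lambda\cdot(V(\sigma^*)-V(\pi))\le(\lambda-\lambda^*)\cdot(V(\sigma^*)-V(\pi))\le\frac{2\sqrt d}{N}\,\kappa C_1n\le\xi .$$

So every $e\in\sigma^*\setminus\pi$ has $\Delta_e\le\xi$, and by Lemma 5(a) there are fewer than $3(d+1)$ such pairs. Each has $\|D_e\|\le\kappa C_1L$ by Lemma 3(a) and (2). Lemma 1 now gives $\|V(\sigma^*)-V(\pi)\|\le RL$.

Both bounds pass to convex combinations. Hence $z'-V(\pi)=y+t\lambda$, where $y$ is orthogonal to $\lambda$, $\|y\|\le RL$ and $0\le t\le\xi$. By Lemma 6, some policy $\sigma$ has $\|V(\sigma)-z'\|\le G$. This policy is good for $\lambda$, since $\xi+G\le G'$.

If $\tau>G$, then $V(\sigma)\le z'+G\mathbf 1<z$. If $\tau\le G$, then

$$\lambda\cdot(z-V(\pi))=t+\tau\|\lambda\|_1\le\xi+\sqrt d\,G\le G' .$$

This proves the claim.

For part (i), let $k>\max(N,K)$, and suppose that there are at least $k$ policies. Then $W_N\subseteq W_k$. By (5), for each $\lambda\in\Lambda$ all good policies are listed, and the $k$-th best policy is not good. So no $z\in Q_k$ satisfies the first alternative of the claim, and the second alternative shows that $k$ is sufficient. Finally, $\max(N,K)=(n/\delta)^{O(1)}$.

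For part (ii), apply the claim to the value of a Pareto-optimal policy. The second alternative is impossible, so the policy is good for some $\lambda\in\Lambda$. By (5), it differs from $\pi_\lambda$ at no more than $\log_2K=O(\ln(n/\delta))$ states. ∎
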